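# Perfectly Secure Subgroup Discovery among Many Sites with Polynomial Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgroup discovery searches for the conjunction of constraints that best singles out a target class. Grosskreutz, Lemmen and Rüping showed how several sites can do this securely on horizontally partitioned data, provided that all sites follow the protocol and no two collude. Their protocol discloses the number of records and of positive records. It also exchanges messages for every candidate, so its communication grows exponentially with the length limit on the descriptions. We remove these limitations when there are many sites. Let $S$ sites hold databases whose public size bounds add up to $N$. For every fixed $\varepsilon>0$ and all large $N$, our protocol finds the exact optimum with perfect security against $S/N^{\varepsilon}$ colluding malicious sites, and it reveals only the result. Its communication is polynomial in $S$, $N$ and the number of constraints, with an exponent independent of the length limit. To our knowledge, earlier unconditional techniques reach polynomial communication only if the fraction of corrupted sites is below a fixed inverse power of $N$. The construction extends to arbitrary functions. The gain is in communication only: local computation is exponential in $N$.

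## 1 Introduction

Some patterns only become visible when many small databases are analyzed together. Consider a network of medical practices that wants to know which combination of patient characteristics goes along with an adverse drug reaction. No practice has enough cases to answer the question, and none may hand over its records. In a large network, one must also expect that some participants pool what they see, or that their computers are controlled by an attacker.

Grosskreutz, Lemmen and Rüping [16] gave a secure protocol for this kind of analysis. Their main theorem states that a subgroup of maximum quality can be computed while revealing only the total number of records and of positive records. It assumes semi-honest sites, excludes collusion, and relies on encryption. Collusion and other quality functions are among their open questions.

General results on secure computation [10] remove these restrictions if fewer than a third of the sites are corrupted. However, they leave a second difficulty untouched. With a set $C$ of constraints and a length limit $L$, there are $R=\sum_{j\le L}\binom{|C|}{j}$ candidate descriptions, and both approaches communicate for each of them. Pruning is no direct remedy, since the pruned branches give away information [16].

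In this paper, we show that the cost per candidate can be avoided without any cryptographic assumption, provided that there are enough sites. Suppose that at most $t\ge1$ of the $S$ sites are malicious, and that public bounds on the local database sizes add up to $N$. If $S/t\ge 2^{c(\log\log N)^2}$ for a suitable absolute constant $c$, our protocol is perfectly secure and exchanges

$$(S\,N\,|C|)^{O\left(1+\frac{\log N}{\log (S/t)}\right)}$$

bits, whatever the value of $L$. For $t\le S/N^{\varepsilon}$ with fixed $\varepsilon>0$, this is polynomial. For example, if $N$ is polynomial in $S$ and $S$ is large, coalitions of $S^{0.99}$ sites are tolerated with polynomial communication.

The price is a local running time exponential in $N$. The result is therefore a statement about communication, and the protocol does not replace that of [16] in practice.

Section 2 discusses earlier work, and Section 3 fixes the model. The protocol is developed in Section 4 and analyzed in Section 5. Section 6 treats further tasks, and Section 7 concludes.

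## 2 Related Work

Secure protocols for association rules on horizontally partitioned data [20, 22] exploit that a globally frequent itemset is frequent at some site. Subgroup qualities have no such property [21], which is why the protocol of [16] visits every candidate.

With fully homomorphic encryption, the communication of a secure protocol can be made independent of the size of the computation [3]. This requires computational assumptions. We are concerned with *unconditional* security.

In that setting, Beaver, Feigenbaum, Kilian and Rogaway [9], building on [8], showed that every function of $n$ input bits has a protocol with polynomial communication. The tolerated coalitions have size $S/n$, up to a logarithmic factor. In our task, $n\ge N$. Barkol and Ishai [6] tolerate an inverse polylogarithmic fraction of the sites for constant-depth circuits, by representing them as probabilistic polynomials of low degree. Exact qualities require counting, however. Probabilistic polynomials for counting have degree of order $\sqrt N$ [2], and the threshold representations of [1] still have degree about $N^{1/3}$. Inserting these into [6] would leave $S/t$ above a fixed power of $N$.

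Private information retrieval also yields protocols for arbitrary functions [19]. The schemes based on matching vectors [15, 14, 17] lead to communication superpolynomial in $n$. The general transformation of [7] protects them against collusion, using a number of servers exponential in $t$.

The work closest to ours is that of Ball, Podolskii and Prior [5]. They show that every function has a private simultaneous messages protocol of size $n^{O(\log n)}$. This gives quasipolynomial communication for subgroup discovery among three or more semi-honest sites without collusion, again with exponential local computation. They ask whether additional servers can improve their bounds.

We take three ideas from [5]: masked products of public values and hidden bits, the flat extension of a product, and its homogenization as a means of lowering the degree. In their construction, the pads of each stage become hidden bits of the next, so that the size is multiplied by a polynomial in every stage. We instead assign each stage to a new participant, give that participant all earlier pads, and mask the remaining input afresh. The costs of the stages then add up, and the correlation lemma of [5] is not needed. To handle large coalitions, we combine this chain with three classical tools: simulation of participants [18], committees [12], and evaluation along a random curve [8, 9].

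## 3 Preliminaries

We first describe the security model and then the mining problem. Logarithms are to base 2 unless indicated otherwise.

### 3.1 Secure Multi-Party Computation

The $S$ sites communicate synchronously over private channels, and they can sample uniformly from finite fields. An adversary of unlimited computing power chooses a set $T$ of at most $t$ sites before the execution. A *malicious* adversary controls these sites completely. A *semi-honest* one only reads their views.

**Definition 1.** In the *ideal execution* of a functionality, all sites give their inputs to a trusted party, which returns the prescribed outputs. A malicious adversary may replace the inputs of $T$, and missing or malformed inputs are set to a default. A protocol is *perfectly $t$-secure* if for every adversary there is a simulator in the ideal execution with the following property. For all inputs, the output of the simulator and the outputs of the honest sites have the same joint distribution as the view of the adversary and the outputs of the honest sites in the protocol.

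In particular, corrupted sites cannot prevent the others from obtaining the result. We use two standard facts, which hold for both kinds of adversary.

**Fact 1** ([10]; see [4] for a full proof). *If $t<S/3$, every functionality given by a Boolean circuit has a perfectly $t$-secure protocol whose communication is polynomial in $S$ and the size of the circuit.*

**Fact 2** ([13]). *A perfectly $t$-secure protocol that makes sequential calls to a trusted party remains perfectly $t$-secure when each call is replaced by a perfectly $t$-secure protocol.*

### 3.2 Subgroup Discovery

A record consists of one value for each of finitely many finite attributes, and a label $+$ or $-$. A *constraint* requires an attribute to have a given value, and $C$ is the set of all constraints. A *description* is a set $s\subseteq C$, and its length is $|s|$.

For a database $\mathcal D$, we write $\mathcal D^+$ and $\mathcal D^-$ for its positive and negative records, and $\mathcal D[s]$ for the records that satisfy all constraints in $s$. We call $(a,b)=(|\mathcal D^+[s]|,|\mathcal D^-[s]|)$ the *counts* of $s$. The Piatetsky-Shapiro quality used in [16] is

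$$q(\mathcal D,s)=a-(a+b)\,\frac{|\mathcal D^+|}{|\mathcal D|}. \tag{1}$$

We set $q=0$ if $\mathcal D$ is empty.

## 4 A Protocol for Top-1 Subgroup Discovery among Many Sites

Site $i$ holds a database $\mathcal D_i$ with at most $N_i$ records. The bounds $N_i$ are public, while the actual sizes are private. We put $N=\sum_i N_i$, and $\mathcal D$ denotes the disjoint union of the $\mathcal D_i$.

### 4.1 The Task

We order the descriptions by length, and lexicographically within each length.

**Task 1 (Top-1 Subgroup Discovery).** Given $\mathcal D_1,\dots,\mathcal D_S$ and a public limit $L\ge 1$, deliver $\langle s_{max},q_{max}\rangle$ to all sites. Here $q_{max}$ is the largest quality of a description of length at most $L$, written as a reduced fraction, and $s_{max}$ is the first description that attains it.

This is the task of [16] with a fixed rule for ties. We may assume $L\le N$. Indeed, no constraint can be dropped from $s_{max}$ without changing $\mathcal D[s_{max}]$. Hence for each of its constraints, some record violates that constraint and no other in $s_{max}$. These records are distinct, so $|s_{max}|\le N$.

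We proceed in three steps. Section 4.2 reduces the task to the evaluation of a few polynomials at one secret point. Section 4.3 shows how a small group can evaluate them, with privacy against a few of its members. Section 4.4 arranges the sites into many such groups.

Throughout, $\mathbb F=\mathbb F_p$ for a prime $p>\max(R,N)$ that is fixed in Section 4.5, and $w=\lceil\log p\rceil$.

### 4.2 Expressing the Search by Polynomials

Pad each $\mathcal D_i$ to $N_i$ rows. For a row $r$, let $x_r^+$ and $x_r^-$ indicate its label, and let $x_{r,c}$ indicate whether it satisfies the constraint $c$. All indicators of a padding row are zero. This encodes the data as a point $x\in\mathbb F^M$ with $M=N(|C|+2)$.

For a set $I$ of descriptions of length at most $L$, define polynomials $H^I_{a,b}$ by

$$\sum_{0\le a,b\le N}H^I_{a,b}(x)\,Y^aZ^b=\sum_{s\in I}\ \prod_{r=1}^N\Big(1+\big(x_r^+(Y-1)+x_r^-(Z-1)\big)\prod_{c\in s}x_{r,c}\Big). \tag{2}$$

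On the encoding of a database, the factor of row $r$ is $Y$ for a positive record that satisfies $s$, $Z$ for a negative record that satisfies $s$, and $1$ otherwise. Therefore $H^I_{a,b}(x)$ is the number of descriptions in $I$ with counts $(a,b)$. As $p>R$, nothing is lost by reducing this number modulo $p$.

Together with $|\mathcal D^+|=\sum_r x_r^+$ and $|\mathcal D^-|=\sum_r x^-_r$, these $(N+1)^2$ values determine the largest quality in $I$. All these polynomials have degree at most

$$\Delta=N(L+1).$$

### 4.3 Evaluating Polynomials with Few Queries

In Sections 4.3 and 4.4, $M$ and $\Delta$ may be arbitrary positive integers. The following notion is a form of homomorphic secret sharing [11].

**Definition 2.** A *$(\kappa,\tau)$-scheme* for degree $\Delta$ on $\mathbb F^M$ is a randomized map from $x\in\mathbb F^M$ to *queries* $Q_1,\dots,Q_\kappa\in\mathbb F^{M'}$ with two properties.

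1. The joint distribution of any fewer than $\tau$ queries does not depend on $x$.
2. For every polynomial $G$ of degree at most $\Delta$, there are *answer polynomials* $G_1,\dots,G_\kappa$ of degree at most $\Delta'$ such that $G(x)=\sum_iG_i(Q_i)$ for every $x$ and every outcome of the map.

We call $M'$ the *query length* and $\Delta'$ the *answer degree*.

The queries do not depend on $G$, so one set of queries serves any number of polynomials. Sharing $x$ along a random line gives a $(\Delta+1,2)$-scheme. Our first goal is to reduce the number of queries to $O(\log\Delta)$ while keeping them short.

#### 4.3.1 Lowering the Degree

We start with the flat extension of a product from [5, Lemma 7], and include a proof for completeness.

**Lemma 1.** *For all $n,d\ge0$, there is a polynomial $P$ over $\mathbb F$ in $n$ variables, of degree at most $n+2d$, with the following property. For every $\gamma\in\{0,1\}^n$, the polynomial $P(\gamma+Z)-\gamma_1\cdots\gamma_n$ has no monomial of degree at most $d$ in $Z=(Z_1,\dots,Z_n)$.*

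*Proof.* By the Chinese remainder theorem, there is a polynomial $\varphi_k(Y)$ of degree at most $2k+1$ that is $0$ modulo $Y^{k+1}$ and $1$ modulo $(Y-1)^{k+1}$. Let $\psi_0=\varphi_0$ and $\psi_k=\varphi_k-\varphi_{k-1}$. Then $\psi_k$ vanishes to order at least $k$ at both $0$ and $1$. Put

$$P(Y_1,\dots,Y_n)=\sum_{k_1+\dots+k_n\le d}\ \prod_{\nu=1}^n\psi_{k_\nu}(Y_\nu),$$

where $P=1$ if $n=0$. Each term has degree at most $\sum_\nu(2k_\nu+1)\le n+2d$.

Summing over all of $\{0,\dots,d\}^n$ instead would give $\prod_\nu\varphi_d(Y_\nu)$. Each additional term has $\sum_\nu k_\nu>d$, and thus vanishes to order greater than $d$ at $\gamma$. So $P(\gamma+Z)$ agrees up to degree $d$ with $\prod_\nu\varphi_d(\gamma_\nu+Z_\nu)$, which in turn agrees up to degree $d$ with $\prod_\nu\gamma_\nu$. □

For a bit vector $\gamma\in\{0,1\}^{wM}$, let $\alpha(\gamma)\in\mathbb F^M$ have the coordinates $\sum_{i=0}^{w-1}2^i\gamma_{j,i}$, for $j=1,\dots,M$.

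**Lemma 2.** *Let $0\le\delta<p$ be an integer, and let $G$ be a polynomial of degree at most $\delta$ in $M$ variables. There are polynomials $A$ and $B$ such that*

$$G\big(u+\alpha(\gamma)\big)=A\big(u,\ \beta+u\gamma^{\mathsf T}\big)+B(u;\gamma,\beta) \tag{3}$$

*for all $u\in\mathbb F^M$, $\gamma\in\{0,1\}^{wM}$ and $\beta\in\mathbb F^{M\times wM}$. The degree of $A$ is at most $\delta$. The degree of $B$ is at most $3\delta/4$ in $u$, and at most $\delta$ in $(\gamma,\beta)$.*

*Proof.* The left side is a linear combination of terms $u_{j_1}\cdots u_{j_e}\gamma_{i_1}\cdots\gamma_{i_n}$ with $e+n\le\delta$, where indices may repeat. It suffices to decompose each term. If $e\le3\delta/4$, we put the term into $B$.

Let $e>3\delta/4$. Since $e<p$, the polarization identity

$$e!\,u_{j_1}\cdots u_{j_e}=\sum_{J\subseteq\{1,\dots,e\}}(-1)^{e-|J|}\Big(\sum_{\nu\in J}u_{j_\nu}\Big)^e$$

leaves us with terms $z^e\gamma_{i_1}\cdots\gamma_{i_n}$, where $z=\theta^{\mathsf T}u$ for a fixed vector $\theta$.

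Write $W=\beta+u\gamma^{\mathsf T}$. Let $\bar\gamma$, $\eta$ and $y$ consist of the entries $i_1,\dots,i_n$ of $\gamma$, $\theta^{\mathsf T}\beta$ and $\theta^{\mathsf T}W$, respectively. Then $y=z\bar\gamma+\eta$.

Take $P$ from Lemma 1 with $d=\lfloor\delta/4\rfloor$. As $n\le\delta-e<\delta/4$, we have

$$\deg P\le n+2d<3\delta/4<e.$$

Hence $P^*(z,y)=z^eP(y/z)$ is a homogeneous polynomial of degree $e$. Let $P_h(Y;Z)$ be the part of $P(Y+Z)$ that is homogeneous of degree $h$ in $Z$. Then

$$P^*(z,\ z\bar\gamma+\eta)=\sum_{h=0}^ez^{e-h}P_h(\bar\gamma;\eta).$$

This is an identity of polynomials, so it also holds at $z=0$. For Boolean $\bar\gamma$, Lemma 1 gives $P_0(\bar\gamma;\eta)=\gamma_{i_1}\cdots\gamma_{i_n}$ and $P_h(\bar\gamma;\eta)=0$ for $1\le h\le d$. Consequently,

$$z^e\gamma_{i_1}\cdots\gamma_{i_n}=P^*(z,y)-\sum_{h=d+1}^ez^{e-h}P_h(\bar\gamma;\eta).$$

The first term on the right is a polynomial of degree at most $\delta$ in $(u,W)$, and goes into $A$. The rest goes into $B$. Its degree is at most $\delta-d-1<3\delta/4$ in $u$, and at most $\deg P\le\delta$ in $(\gamma,\beta)$. □

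#### 4.3.2 A Chain of Queries

Whoever knows the pad $(\gamma,\beta)$ can regard $B$ as an ordinary polynomial in the new secret $u$. This allows us to repeat the step without increasing the number of secret variables.

**Lemma 3.** *Let $p>\Delta$ and $\ell=\lfloor\log_{4/3}\Delta\rfloor+2$. There is an $(\ell,2)$-scheme for degree $\Delta$ on $\mathbb F^M$ with query length $2\ell wM^2$ and answer degree $4\Delta$.*

*Proof.* Let $u_0=x$. For $i=1,\dots,\ell-1$, draw $\alpha_i\in\mathbb F^M$ and $\beta_i\in\mathbb F^{M\times wM}$ uniformly and independently. Let $\gamma_i$ be the vector of binary digits of $\alpha_i$, and put

$$\rho_i=(\gamma_i,\beta_i),\qquad u_i=u_{i-1}-\alpha_i,\qquad W_i=\beta_i+u_i\gamma_i^{\mathsf T}.$$

The queries are

$$Q_i=(\rho_1,\dots,\rho_{i-1},u_i,W_i)\quad(i<\ell),\qquad Q_\ell=(\rho_1,\dots,\rho_{\ell-1}).$$

Each $\rho_i$ and each pair $(u_i,W_i)$ has at most $2wM^2$ entries. We fill the queries with zeros up to the stated length.

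The pads do not depend on $x$, which proves Property 1 for $Q_\ell$. For $i<\ell$, condition on $\rho_1,\dots,\rho_{i-1}$. This fixes $u_{i-1}$, so $u_i$ is uniform. Conditioned on $\alpha_i$ as well, $W_i$ is uniform. Thus the distribution of $Q_i$ is the same for all $x$.

For Property 2, let $\delta_0=\Delta$ and $\delta_i=\lfloor3\delta_{i-1}/4\rfloor$. We construct polynomials $B_i(u;\rho_1,\dots,\rho_i)$ of degree at most $\delta_i$ in $u$, and at most $\delta_0+\dots+\delta_{i-1}$ in the pads. Start with $B_0=G$. Given $B_{i-1}$, apply Lemma 2 with $\delta=\delta_{i-1}$ to the coefficient of each monomial in the pads. Since $u_{i-1}=u_i+\alpha(\gamma_i)$, this yields

$$B_{i-1}(u_{i-1};\rho_1,\dots,\rho_{i-1})=G_i(Q_i)+B_i(u_i;\rho_1,\dots,\rho_i),$$

where $B_i$ is as required and $\deg G_i\le\delta_0+\dots+\delta_{i-1}\le4\Delta$.

We have $\delta_{\ell-1}\le(3/4)^{\ell-1}\Delta<1$. Hence $B_{\ell-1}$ does not involve $u$, and we take it as $G_\ell$. Its degree is also at most $4\Delta$. Adding the equations gives $G(x)=\sum_iG_i(Q_i)$. □

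#### 4.3.3 Raising the Privacy Threshold

Since the answers are polynomials, each query can itself be treated as a secret point.

**Lemma 4.** *Let $\tau=2^j$, $p>\tau^2\Delta$ and $\ell=\lfloor\log_{4/3}(\tau^2\Delta)\rfloor+2$. There is a $(\kappa,\tau)$-scheme for degree $\Delta$ on $\mathbb F^M$ with query length at most $(2\ell wM)^\tau$ and answer degree $\tau^2\Delta$. The number $\kappa$ depends only on $\Delta$ and $\tau$, and satisfies $\tau\le\kappa\le\ell^j$. The queries are computed from $x$ and uniform field elements by a Boolean circuit of size polynomial in $\kappa(2\ell wM)^\tau$.*

*Proof.* Start with the $(1,1)$-scheme $Q_1=x$. Suppose we have a $(\kappa_i,2^i)$-scheme with query length $M_i$ and answer degree $4^i\Delta$, where $i<j$. To each of its queries, apply Lemma 3 for degree $4^i\Delta$ on $\mathbb F^{M_i}$, with independent randomness. This replaces each old query by a block of between $2$ and $\ell$ new ones. Each old answer is the sum of the new answers in its block. So Property 2 holds with answer degree $4^{i+1}\Delta$.

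Consider a set of fewer than $2^{i+1}$ new queries, and call a block *heavy* if it contains at least two of them. There are fewer than $2^i$ heavy blocks. Given the old queries, the blocks are independent, and the selected query of a block that is not heavy has a fixed distribution. The selected queries can therefore be sampled from the old queries of the heavy blocks alone. By induction, the distribution of those does not depend on $x$. This proves Property 1.

Finally, $2\ell wM_{i+1}\le(2\ell wM_i)^2$, which gives the bound on the length. The circuit only needs the additions, multiplications and binary expansions that appear in the proof of Lemma 3. □

### 4.4 Forming Committees

The query length in Lemma 4 is exponential in $\tau$, so we cannot afford $\tau>t$. It is enough, however, that a coalition rarely holds $\tau$ queries of the same instance.

Let $K=S/t$, and let $\tau$ be the least power of two with

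$$\tau\ge\max\Big(2,\ \frac{2\log(4\Delta)}{\log K}\Big). \tag{4}$$

Take $\kappa$ from Lemma 4. Let $\sigma>S/2$ be the largest power of two not exceeding $S$, and identify the first $\sigma$ sites with the field $\mathbb F_\sigma$. Fix distinct elements $e_1,\dots,e_\kappa$ of this field; Lemma 5 shows that there are enough.

A *committee* is a polynomial $\pi$ over $\mathbb F_\sigma$ of degree less than $\tau$. It has $\kappa$ *seats*, and seat $i$ is held by site $\pi(e_i)$. A site may hold several seats. There are $V=\sigma^\tau$ committees, which we number from $1$ to $V$.

A committee is *touched* by the coalition $T$ if $T$ holds at least one of its seats. It is *exposed* if $T$ holds at least $\tau$ of them.

**Lemma 5.** *There is an absolute constant $c_0$ such that the following holds for $\Delta\ge4$, $t\ge1$ and $K\ge2^{c_0(\log\log\Delta)^2}$. We have $K\ge16$ and $\kappa\le\sigma$. Every coalition of at most $t$ sites touches at most $V/4$ committees and exposes at most $g=\lfloor V/(4\Delta)\rfloor$ committees.*

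*Proof.* Taking $c_0\ge4$ gives $K\ge16$, and hence $\tau\le\log(4\Delta)$. So $\ell=O(\log\Delta)$ in Lemma 4, and

$$\log\kappa\le\log\tau\cdot\log\ell=O\big((\log\log\Delta)^2\big).$$

For large enough $c_0$, we therefore have $2\kappa\le\sqrt K$. It follows that

$$\xi:=\frac{\kappa t}{\sigma}\le\frac{2\kappa}{K}\le K^{-1/2}\le\frac14.$$

In particular, $\kappa\le\sigma$.

In a uniformly random committee, the holders of any $\tau$ seats are independent and uniform, by interpolation. By the union bound, the committee is touched with probability at most $\xi\le1/4$. It is exposed with probability at most

$$\binom{\kappa}{\tau}\Big(\frac t\sigma\Big)^\tau\le\xi^\tau\le K^{-\tau/2}\le\frac1{4\Delta},$$

where the last step is (4). □

### 4.5 The Protocol

We return to $M=N(|C|+2)$ and $\Delta=N(L+1)$, and take $\tau,\kappa,V,g$ from Section 4.4. Let $p$ be the least prime above $\max(R,V,\tau^2\Delta)$. The protocol uses two functionalities, each implemented by Fact 1. Neither of them enumerates descriptions.

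**Deal.** Every site submits its database and a list of field elements. The entrywise sum of these lists serves as the source of randomness. The functionality forms the encoding $x$ of Section 4.2 and a curve

$$X(\lambda)=x+\lambda r_1+\dots+\lambda^gr_g$$

with uniform $r_1,\dots,r_g\in\mathbb F^M$. For each committee $v=1,\dots,V$, it applies Lemma 4 to $X(v)$ with independent randomness. It gives the $i$-th query $Q_{v,i}$ to the holder of seat $i$ of committee $v$.

To *answer* a public polynomial $G$ of degree at most $\Delta$, the holder of each query $Q_{v,i}$ locally computes $G_i(Q_{v,i})$. To *decode* the answers, one adds them within each committee and looks for a univariate polynomial of degree at most $\Delta g$ that matches all but at most $V/4$ of the $V$ sums. The result is its value at $0$, or a default if there is no such polynomial. Since $\Delta g\le V/4$, this is unique decoding of a Reed–Solomon code, which the Berlekamp–Welch algorithm performs in polynomial time.

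**Compare.** For two public sets $I_0,I_1$ of descriptions, the sites submit their answers to $\sum_rx_r^+$, to $\sum_rx_r^-$, and to all $H^{I_0}_{a,b}$ and $H^{I_1}_{a,b}$. The functionality decodes them and uses (1) to find the largest qualities $q_0$ in $I_0$ and $q_1$ in $I_1$, with $-\infty$ for an empty set. It gives $(0,q_0)$ to all sites if $q_0\ge q_1$, and $(1,q_1)$ otherwise. The quality is written as a reduced fraction.

---

**Protocol 1** Top-1 Subgroup Discovery

INPUT: length limit $L$ and local databases $\mathcal D_1,\dots,\mathcal D_S$

1. The sites call Deal, each with its database and a uniformly random list.
2. Every site sets $I$ to the ordered set of all descriptions of length at most $L$.
3. **repeat** $\lceil\log R\rceil$ times
4. &emsp;Split $I$ into its first $\lceil|I|/2\rceil$ elements $I_0$ and the rest $I_1$.
5. &emsp;The sites compute their answers locally, call Compare, and obtain $(j,q')$.
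6. &emsp;Set $I=I_j$.
7. **end repeat**

OUTPUT: the only element of $I$, together with $q'$

---

## 5 Analysis of the Protocol

### 5.1 Privacy and Correctness

We can now state the main result.

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let the public size bounds add up to $N\ge4$, let $t\ge1$, and suppose that $S/t\ge2^{c(\log\log N)^2}$. Then Protocol 1 solves Task 1 and is perfectly $t$-secure against malicious sites. For every length limit, its communication is*

$$(S\,N\,|C|)^{O\left(1+\frac{\log N}{\log(S/t)}\right)}$$

*bits, where the constant in the exponent is absolute. In particular, for every $\varepsilon\in(0,1]$ and all $N\ge N_0(\varepsilon)$, the communication is $(SN|C|)^{O(1/\varepsilon)}$ whenever $1\le t\le S/N^\varepsilon$.*

*Proof.* We prove security here and bound the communication in Section 5.2.

As $1\le L\le N$, we have $4\le\Delta\le N^3$ and $\log\log\Delta\le3\log\log N$. So Lemma 5 applies if $c=9c_0$. It also gives $t\le S/16$. By Facts 1 and 2, we may assume that a trusted party executes Deal and Compare. Let $\mathcal D$ be the union of the databases submitted in Line 1, with malformed ones replaced by the empty database, and let $x$ be its encoding.

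We first show that decoding is correct, whatever answers the corrupted sites submit. Let $\deg G\le\Delta$. In a committee $v$ that is not touched, the answers add up to $G(X(v))$. By Lemma 5, the $V$ sums therefore differ from the values of $G(X(\lambda))$ in at most $V/4$ places. This polynomial has degree at most $\Delta g\le V/4$. Any polynomial accepted by the decoder agrees with it in at least $V/2>\Delta g$ places, and so equals it. The decoder thus returns $G(X(0))=G(x)$.

By Section 4.2, Compare then finds the true maxima $q_0$ and $q_1$. Suppose that $s_{max}\in I$, as is the case initially. If $s_{max}\in I_0$, then $q_0=q_{max}\ge q_1$. If $s_{max}\in I_1$, then $q_0<q_{max}=q_1$, because $s_{max}$ is the first maximizer. So each call returns $q_{max}$ and the index of the half that contains $s_{max}$. After $\lceil\log R\rceil$ iterations, all honest sites output $\langle s_{max},q_{max}\rangle$.

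The simulator runs the adversary and plays the trusted party of the two functionalities. Only Lines 1 and 5 involve communication. For each, we describe the simulation (S) and show that its distribution is identical to the real one (I).

*Line 1.* (S) The simulator forwards the databases submitted by $T$ to the ideal functionality of Task 1 and receives $\langle s_{max},q_{max}\rangle$. It generates the queries of Deal for the point $0\in\mathbb F^M$, using fresh randomness, and gives the adversary those that belong to $T$.

(I) At least one site is honest. Hence the randomness of the real call is uniform and independent of everything the adversary has seen or submitted. It remains to show that the distribution of the queries held by $T$ does not depend on $x$.

Given the curve $X$, different committees receive independent queries. In a committee that is not exposed, $T$ holds fewer than $\tau$ queries, and by Lemma 4 their distribution does not depend on $X$. All queries of $T$ can therefore be sampled from the points $X(v)$ of the exposed committees. By Lemma 5, there are at most $g$ such committees. Their numbers $v$ are distinct and nonzero in $\mathbb F$, so the vectors $(v,v^2,\dots,v^g)$ are linearly independent. The corresponding points $X(v)$ are thus independent and uniform for every $x$.

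*Line 5.* (S) The simulator ignores the submitted answers. It returns $q_{max}$ and the index of the half that contains $s_{max}$.

(I) As shown above, the real call returns exactly this pair, for all answers of $T$.

In both executions, the honest outputs are the same function of the submitted databases. The joint distributions in Definition 1 therefore coincide. □

### 5.2 Complexity Analysis

We now establish the communication bound of Theorem 1. Write $\Lambda=SN|C|$. By (4),

$$\tau=O\Big(1+\frac{\log N}{\log(S/t)}\Big).$$

We have $R\le(|C|+1)^N$, $V\le S^\tau$ and $\tau=O(\log N)$. Bertrand's postulate then gives $w=\Lambda^{O(1)}$.

Deal evaluates a curve of degree $g\le V$ at $V$ points. It produces $\kappa V\le S^{\tau+1}$ queries, each of length at most $(2\ell wM)^\tau=\Lambda^{O(\tau)}$. By Lemma 4, it has a circuit of size $\Lambda^{O(\tau)}$.

Compare receives $2(N+1)^2+2$ field elements per seat and decodes that many words of length $V$. It then compares $O(N^2)$ fractions of $O(\log N)$ bits. Its circuit also has size $\Lambda^{O(\tau)}$, and it is called $\lceil\log R\rceil=\Lambda^{O(1)}$ times.

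By Fact 1, the total communication is $\Lambda^{O(\tau)}$. This completes the proof of Theorem 1.

The search itself takes place in the local computation of the answers. All polynomials in Section 4.3 have degree $O(\tau^2\Delta)$ in $\Lambda^{O(\tau)}$ variables. Carrying out the constructions on their coefficient lists takes time $\Lambda^{O(\tau^3NL)}$. This is much more than the running time of [16], and we report no implementation.

Note also that exhaustive search is already polynomial for fixed $L$. Our bound improves on it when $L$ is large enough that $R$ exceeds $\Lambda^{O(\tau)}$.

## 6 Protocols for Other Tasks

The construction adapts to several related problems with small changes.

### 6.1 Top-k Subgroup Discovery and Other Quality Functions

The polynomials (2) record the counts of the descriptions, and only Compare depends on the choice of quality. We can therefore treat, for instance, the $\chi^2$ statistic and information gain.

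**Corollary 2.** *Assume the hypotheses of Theorem 1, and let $L\le N$ and $k\le R$. Let the quality be any public real-valued function of the counts $(a,b)$, $|\mathcal D^+|$ and $|\mathcal D^-|$. The $k$ best descriptions of length at most $L$, with ties resolved by the order of Section 4.1, and their qualities can be computed with perfect $t$-security against malicious sites. The communication is at most $k$ times the bound of Theorem 1.*

*Proof.* The quality has at most $(N+1)^4$ possible arguments. We build into Compare a table that maps each argument to the rank of its value among the distinct values. Compare maximizes and returns ranks, and a rank carries the same information as the value.

Execute Line 1 once and Lines 2 to 7 $k$ times, each time omitting from $I$ the descriptions already found. Every output of Compare is determined by the final result, so the simulation in the proof of Theorem 1 carries over. □

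### 6.2 Small Semi-Honest Coalitions

Against a fixed number of semi-honest sites, a single committee suffices. The case $t=1$ is the adversary considered in [16].

**Corollary 3.** *For every fixed $t\ge1$ and $N\ge4$, there is a bound $S_0=(\log N)^{O(1)}$ such that, for $S\ge S_0$, Task 1 has a perfectly $t$-secure protocol against semi-honest sites with communication $(SN|C|)^{O(1)}$. The exponents depend on $t$. For $t=1$, one can take $S_0=O(\log N)$.*

*Proof.* Let $\tau$ be the least power of two above $t$, take $\kappa$ from Lemma 4, and put $S_0=\max(\kappa,3t+1)$. Let $p$ be the least prime above $\max(R,\tau^2\Delta)$. Deal applies Lemma 4 directly to $x$ and gives the queries to distinct sites. Decoding consists of adding the answers, which are all correct. A coalition holds fewer than $\tau$ queries, so the earlier simulator applies. The bounds follow from Lemma 4, as in Section 5.2. □

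### 6.3 Arbitrary Functions

Sections 4.3 and 4.4 use no property of subgroup discovery. They therefore also raise the coalition size that [9] tolerates with polynomial communication, from about $S/n$ to $S/n^\varepsilon$. Unlike [9], we do not claim a constant number of rounds.

**Corollary 4.** *Let $\varepsilon\in(0,1]$, $n\ge n_0(\varepsilon)$ and $1\le t\le S/n^\varepsilon$. Every function $f:\{0,1\}^n\to\{0,1\}$ whose input bits are distributed among $S$ sites has a perfectly $t$-secure protocol against malicious sites with communication $(Sn)^{O(1/\varepsilon)}$. Local computation is unrestricted.*

*Proof.* Take $M=\Delta=n$, and let $p$ be the least prime above $\max(V,\tau^2n)$. Lemma 5 applies for large $n$, and $\tau=O(1/\varepsilon)$. The sites call Deal with their input bits as $x$, and answer the multilinear extension of $f$ over $\mathbb F$. A second functionality decodes the answers and announces the value. Correctness, simulation and the cost are as in Section 5. □

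For $n$ parties with one bit each, this gives polynomial communication against $n^{1-\varepsilon}$ malicious parties, where [9] tolerates $O(\log n)$.

## 7 Conclusions

We have shown that exact subgroup discovery among many sites does not require communication for every candidate, even under perfect security. Given public size bounds, polynomial communication suffices against a fraction $N^{-\varepsilon}$ of malicious sites, for any fixed $\varepsilon>0$, and nothing beyond the result is disclosed. The same holds for any quality function that depends only on the counts and the class sizes.

Two limitations remain. First, our bound is polynomial only when $S/t$ is at least a positive power of $N$, apart from the small coalitions of Corollary 3. We have not obtained polynomial communication against a constant fraction of the sites. Second, the local computation is exponential in $N$, because Lemma 2 expands its input into powers of linear forms. A version of that lemma that works directly on the products in (2) could bring the running time closer to that of an exhaustive search.
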